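# When Gaussian Thompson Sampling Works for Diversified Interactive Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders that learn from clicks often run Thompson sampling on a Gaussian approximation of a logistic posterior, although the Bayesian regret bounds that motivate them assume exact sampling. In this paper, we determine when the approximation preserves those bounds. Let the features lie in the unit ball and let the prior be $\mathcal N(0,(\tau/d)I_d)$. For constant $\tau$, the Laplace approximation and the standard one-pass Gaussian filters have Bayesian regret $O(d\sqrt{sT\log(1+sT)})$ with slates of $s$ items, for horizons up to $e^{cd}$. No variance inflation, warm-up or projection is used. The candidates may be chosen adaptively, and the reward may contain a determinantal diversity term. The proof rests on a dimension-free $\chi^2$ bound that holds for every adaptive design. We also show that the restrictions are necessary: the regret can be linear for $e^{c\tau}$ trials, and nearly linear once $\log T\gg d/\tau$. In contrast, the sequential Jaakkola–Jordan update can have linear regret for $e^{cd}$ trials even when $\tau=1$.

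## 1 Introduction

An interactive recommender displays a slate of items, observes clicks, and revises its model of the user. Thompson sampling is attractive here because each trial requires only one optimization with a known parameter. Under a logistic click model the posterior has no closed form, so it is commonly replaced by a Gaussian [2, 3]. For example, the DC²B method of Liu et al. [1] samples from a Gaussian maintained by the Jaakkola–Jordan bound [4], and then selects a diverse slate with a determinantal point process (DPP).

The regret analysis in [1] follows [5] and aims at the rate $\tilde O(d\sqrt T)$. That argument needs the sampled and true parameters to have the same conditional law, so it does not apply to a Gaussian approximation. Analyses that do cover Gaussian samplers on general action sets inflate the covariance by a factor of order $d$ and give $\tilde O(d^{3/2}\sqrt T)$ [6, 7]. Moreover, even a small constant inference error can cause linear regret [8]. This leaves open whether the unmodified Gaussian algorithms inherit the guarantee of exact sampling.

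In this paper, we answer this question in terms of the total prior variance $\tau=\mathbb E\|\theta\|^2$. Constant $\tau$ corresponds to the usual assumption of a bounded parameter. We show that the divergence between the posterior and its approximation is controlled by $\tau$ alone, and that a bounded divergence is enough when the sampler is Gaussian.

Our contributions are the following: (1) we prove a dimension-free change-of-measure bound for the Laplace approximation and for a class of one-pass filters, under arbitrary adaptive designs; (2) we deduce $\tilde O(d\sqrt{sT})$ Bayesian regret for the unmodified samplers, and the same $(1-1/e)$-regret for a polynomial-time DPP greedy search; (3) we locate, up to constant factors, the thresholds $\tau\asymp\log d$ and $\log T\asymp d/\tau$ at which this guarantee ends; (4) we show that the inference step of DC²B fails in the regime where the other updates succeed.

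## 2 Related Work

**Diversified Recommendation.** DPPs are a standard model of diversity [9]. Regret bounds for diverse slates have mostly been obtained with upper confidence bounds [10, 11, 12]. Our greedy corollary uses the position-by-position reduction found in [12].

**Interactive Recommendation.** For logistic bandits, inflated Gaussian samplers have frequentist regret $\tilde O(d^{3/2}\sqrt T)$ [6, 7], or $\tilde O(d\sqrt{T\log N})$ with $N$ arms [13]. For linear bandits with a fixed action set, the rate $d\sqrt T$ has been reached under curvature assumptions [14], and by freezing the sampling mean in stages [15]. We use the weaker Bayesian criterion of [1, 5]. To our knowledge, no $\tilde O(d\sqrt T)$ bound was known under either criterion for an unmodified Gaussian approximation in logistic bandits with general action sets.

We take the use of the Gaussian Poincaré inequality from Perneczky, Abeille and Janz [7], who combine it with inflation and a warm-up. Our lower bounds aggregate small errors across coordinates, as Hamidi and Bayati [17] do for a misspecified linear model. Here the model is correct, and inference alone creates the errors. Stalling of the Laplace sampler on a fixed instance is studied in [18]. For exact linear-Gaussian sampling, a diffuse prior costs only an additive polynomial term [16], whereas we find an exponential cost.

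**Approximate Inference.** Error bounds for the Laplace approximation [19, 20] and for online Gaussian updates [21] give vanishing error for regular designs with roughly $n\gg d^2$ observations. A bandit design is adaptive and may leave many directions poorly observed. Lemma 1 below assumes no such regularity.

## 3 Problem Formulation

The user has a preference vector $\theta\sim\mathcal N(0,\lambda I_d)$, and we put $\tau=\lambda d\ge1$. Item $i$ has a feature vector with $\|x_i\|\le1$ and a known offset $b_i\in[-1,1]$. Its logit is $\ell_i(\theta)=b_i+x_i^\top\theta$. We write $\sigma(z)=1/(1+e^{-z})$ and $\|x\|_H^2=x^\top Hx$.

**Diversified Item Exposure:** At trial $t$, the environment presents a finite family $\mathbf S_t$ of slates, each with $s$ items, and a reward function $f_\theta$. Both may depend on the past in any way, but the environment has access to $\theta$ only through past clicks. We assume

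$$|f_\theta(S)-f_{\theta'}(S)|\le\sum_{i\in S}|x_i^\top(\theta-\theta')|.\tag{1}$$

The main example is the *click reward*

$$f_\theta(S)=\sum_{i\in S}\sigma(\ell_i(\theta))+D_t(S),\tag{2}$$

where $D_t$ is any known diversity score, such as $\log\det(I+X_SX_S^\top)$. Here $X_S$ has rows $x_i^\top$, $i\in S$. The logarithm of the DC²B objective $\prod_{i\in S}\sigma(\ell_i)e^{2\alpha\ell_i}\det(X_SX_S^\top)$ also satisfies (1) on nonsingular slates, after division by $1+2\alpha$.

**User Engagements:** Each displayed item independently receives a click $y_i\sim\mathrm{Bernoulli}(\sigma(\ell_i(\theta)))$. We number the displayed items $k=1,2,\dots$ across trials. Let $\mathcal F_n$ contain everything observed before click $n+1$ is revealed, including item $n+1$ itself. After $n$ clicks, the recommender holds a Gaussian $q_n=\mathcal N(m_n,H_n^{-1})$.

> **Algorithm 1: Gaussian Thompson sampling**
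>
> Set $q_0=\mathcal N(0,\lambda I)$. For $t=1,\dots,T$, with $n=s(t-1)$:
> 1. Draw $\tilde\theta_t\sim q_n$.
> 2. Display $S_t\in\arg\max_{S\in\mathbf S_t}f_{\tilde\theta_t}(S)$.
> 3. Observe the clicks and compute $q_{n+s}$.

## 4 Parameter Inference

The Hessian of the negative log-posterior is

$$H_n(\theta)=\lambda^{-1}I+\sum_{k\le n}\sigma'(\ell_k(\theta))x_kx_k^\top.$$

The *batch Laplace approximation* takes $m_n$ to be the posterior mode and $H_n=H_n(m_n)$.

A *one-pass rule* processes each click once. Define

$$z_k=\ell_k(m_{k-1}),\quad v_k=\|x_k\|^2_{H_{k-1}^{-1}},\quad \nu_k=\sigma'(z_k),\quad \eta_k=y_k-\sigma(z_k),\quad u_k(\theta)=x_k^\top(\theta-m_{k-1}).$$

The rule computes $a_k$ and $h_k$ from $(z_k,v_k,y_k)$ and sets $q_k\propto q_{k-1}\exp(a_ku_k-h_ku_k^2/2)$. That is,

$$H_k=H_{k-1}+h_kx_kx_k^\top,\qquad m_k=m_{k-1}+a_kH_k^{-1}x_k.\tag{3}$$

We call the rule *regular* if, for some constant $K\ge1$,

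$$|a_k-\eta_k|+|h_k-\nu_k|\le K\nu_kv_k\qquad\text{whenever }v_k\le1/K.\tag{4}$$

The extended Kalman filter (EKF) is the rule $a_k=\eta_k$, $h_k=\nu_k$. Three other standard rules fit a Gaussian to $q_{k-1}$ times the new likelihood:

- the online Laplace update, which is the full-covariance version of [2];
- the variational update, which minimizes the Kullback–Leibler divergence [22];
- moment matching [23].

All four are regular with an absolute $K$ (Appendix A.1). By a *regular sampler* we mean a regular one-pass rule or the batch Laplace approximation.

For a single item, the update of DC²B with parameter $\alpha\ge0$ is

$$h_k=\frac{\sigma(\xi)-1/2}{\xi},\qquad a_k=y_k-\tfrac12+2\alpha-h_kz_k,\qquad \xi^2=\mathbb E_{q_k}\ell_k^2.\tag{5}$$

The case $\alpha=0$ is the sequential Jaakkola–Jordan update. It is not regular, since $(\sigma(z)-1/2)/z>\sigma'(z)$ for $z\ne0$.

When exact slate optimization is too costly, steps 1 and 2 of Algorithm 1 can be replaced as follows.

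> **Algorithm 2: Greedy search with fresh samples**
>
> Start from $S=\emptyset$. Repeat $s$ times: draw a new $\tilde\theta\sim q_n$, and add a candidate $i\notin S$ that maximizes $\sigma(\ell_i(\tilde\theta))+D_t(S\cup\{i\})$.

## 5 Regret Analysis

The positive constants $C$ and $c$ depend only on $K$ and may change from line to line. We put $L=\log(1+sT)$. The analysis uses two lemmas, which are proved in Appendix A.

**Lemma 1.** *Let $\lambda\le c$, let $q_n$ come from a regular sampler, and let the items be chosen by any adaptive procedure. There is a law $\tilde P$ of the interaction, in which the environment and recommender follow the same rules but each click probability is a function of the past, with the following property.*

*Let $P_n$ be the true joint law of $\theta$ and the history $\mathcal F_n$. Let $Q_n$ be the law obtained by drawing the history from $\tilde P$ and then $\theta$ from $q_n$. For every $n$ there is an event $G_n$, on which $H_n\succeq\frac12H_n(\theta)$, such that*

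$$P_n(G_n^c)\le n\,e^{C\tau-c/\lambda},\qquad \int_{G_n}\Big(\frac{dP_n}{dQ_n}\Big)^2dQ_n\le e^{C\tau}.$$

By the Cauchy–Schwarz inequality, every $F\ge0$ then satisfies

$$\mathbb E_{P_n}[F\,1_{G_n}]\le e^{C\tau}\big(\mathbb E_{Q_n}F^2\big)^{1/2}.\tag{6}$$

The lemma also compares $q_n$ with the true posterior $\pi_n$. The density $dP_n/dQ_n$ is $\pi_n/q_n$ times the likelihood ratio of the history. Two applications of Markov's inequality give

$$P\Big(\log\frac{\pi_n(\theta)}{q_n(\theta)}>C\tau+2r\Big)\le2e^{-r}+n\,e^{C\tau-c/\lambda}.$$

Thus the errors of exponentially many one-pass updates add up to only $O(\tau)$.

**Lemma 2.** *(a) Assume (1), and let $J(\theta)=\max_Sf_\theta(S)$ be attained at $S(\theta)$. For $q=\mathcal N(m,H^{-1})$,*

$$\operatorname{Var}_qJ\le\mathbb E_q\Big(\sum_{i\in S(\theta)}\|x_i\|_{H^{-1}}\Big)^2.$$

*(b) Let $s\lambda\le1$ and $\beta_k\in[0,1]$, and put $M_t=\lambda^{-1}I+\sum_{k\le s(t-1)}\beta_kx_kx_k^\top$. Then $\sum_{t\le T}\sum_{k\in S_t}\beta_k\|x_k\|^2_{M_t^{-1}}\le2dL$.*

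**Theorem 1.** *Suppose that $s\le d/\tau$ and $\tau+\log(sT)\le cd/\tau$. With any regular sampler and any rewards satisfying (1), Algorithm 1 has*

$$\mathrm{Regret}(T):=\sum_{t=1}^T\mathbb E\Big[\max_{S\in\mathbf S_t}f_\theta(S)-f_\theta(S_t)\Big]\le\big(e^{C\sqrt\tau}d+e^{C\tau}\sqrt d\big)\sqrt{sTL}.$$

*For the click reward (2),*

$$\mathrm{Regret}(T)\le\big(Cd+e^{C\tau}\sqrt d\big)\sqrt{sTL}+e^{C\sqrt\tau}d^2L.\tag{7}$$

*Proof.* Fix $t$ and let $n=s(t-1)$. Let $J$ be the optimal value at this trial, and put $\bar J=\mathbb E_{q_n}J$. The regret of the trial is

$$[J(\theta)-\bar J]+[\bar J-J(\tilde\theta_t)]+[f_{\tilde\theta_t}(S_t)-f_\theta(S_t)].\tag{8}$$

The middle term has mean zero.

Put $w_t=\sum_{i\in S_t}\|x_i\|_{H_n^{-1}}$ and $\kappa=8e^{1+2\sqrt\tau}$. Let $E_t$ be the event that $\kappa H_n\succeq\lambda^{-1}I+\sum_{k\le n}x_kx_k^\top$. It is determined before $\tilde\theta_t$ is drawn. By Lemma 2(b), every history satisfies

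$$\sum_t1_{E_t}w_t^2\le2\kappa sdL.\tag{9}$$

Call the trial *good* if $G_n$ holds, $\|\theta\|\le2\sqrt\tau$, and both $\|\theta-m_n\|_{H_n}$ and $\|\tilde\theta_t-m_n\|_{H_n}$ are at most $2\sqrt d$. Since $\sigma'(z)\ge e^{-|z|}/4$, a good trial satisfies $E_t$.

A standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. By Lemma 1 and (6), the trial therefore fails to be good with probability at most

$$ne^{C\tau-c/\lambda}+2e^{-d/2}+e^{C\tau-d/4}.$$

Also $\|m_n\|\le2\lambda n$, by (3) or by the equation for the mode. Hence the first and last terms of (8) have $L^2$ norm at most $Cs(n+\sqrt\tau)$. Recall that $d\ge1/\lambda=d/\tau$. If the constant in the hypothesis is small enough, Cauchy–Schwarz shows that these two terms contribute at most $1$ in total outside good trials.

For the first term on good trials, (6) and Lemma 2(a) give

$$\mathbb E\big[|J(\theta)-\bar J|\,1_{E_t}1_{G_n}\big]\le e^{C\tau}\big(\tilde{\mathbb E}[1_{E_t}\operatorname{Var}_{q_n}J]\big)^{1/2}\le e^{C\tau}\big(\tilde{\mathbb E}[1_{E_t}w_t^2]\big)^{1/2},$$

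where $\tilde{\mathbb E}$ is expectation under $\tilde P$. The last step holds because the recommender samples from $q_n$ under $\tilde P$ as well. Since (9) holds for every history, the sum over $t$ is at most $e^{C\tau}\sqrt{2\kappa sdTL}$.

On a good trial, the last term of (8) is at most $4\sqrt d\,w_t$. By (9), these terms sum to at most $4d\sqrt{2\kappa sTL}$. This proves the first bound.

For (7), use $\sigma(\ell+\delta)-\sigma(\ell)\le\sigma'(\ell)|\delta|+\delta^2$, with $\ell=\ell_i(\theta)$ and

$$|\delta|=|x_i^\top(\tilde\theta_t-\theta)|\le4\sqrt d\,\|x_i\|_{H_n^{-1}}\le4\sqrt{2d}\,\|x_i\|_{H_n(\theta)^{-1}}.$$

Lemma 2(b) with $\beta_k=\sigma'(\ell_k(\theta))$ bounds the sum of the linear terms by $8d\sqrt{sTL}$. With $\beta_k=1$, it bounds the sum of the quadratic terms by $32\kappa d^2L$. ∎

**Corollary 1.** *Keep the hypotheses of Theorem 1 and use the click reward. Suppose that all $s$-subsets of the candidates are feasible, and that $D_t$ is monotone and submodular with $D_t(\emptyset)=0$. For Algorithm 2, the sum $\sum_t\mathbb E[(1-1/e)\max_Sf_\theta(S)-f_\theta(S_t)]$ is at most the right side of (7).*

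*Proof.* Let $\epsilon_{t,j}\ge0$ be the best true marginal gain at position $j$ minus that of the chosen item. Given the earlier positions, this is the regret of a one-item decision made with a fresh sample. The proof of Theorem 1, applied to these $sT$ decisions, bounds $\sum\mathbb E\epsilon_{t,j}$ by (7). If $\mathrm{gap}_j$ is the optimal value minus the value of the first $j$ items, submodularity gives $\mathrm{gap}_j\le(1-1/s)\mathrm{gap}_{j-1}+\epsilon_{t,j}$. Iterating proves the claim. ∎

The corollary applies to $D_t(S)=\log\det(I+X_SX_S^\top)$. In (7), the inference error $e^{C\tau}$ multiplies only $\sqrt d$. The leading term therefore remains $Cd\sqrt{sTL}$ for all $\tau\le c\log d$, with no dependence on the number of items or on the smallest slope of $\sigma$.

## 6 Lower Bounds

We first record that, for $\tau=s=1$, Theorem 1 is optimal up to $\sqrt L$. This is an analogue of the linear-Gaussian bound in [24]. The proposition and the lemma after it are proved in Appendix B.

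**Proposition 1.** *Let $\tau=s=1$ and $T\ge Cd^2$. There is an environment satisfying (1) in which every policy has $\mathrm{Regret}(T)\ge cd\sqrt T$.*

In the rest of this section, constants may depend on the update rule, including $\alpha$.

**Lemma 3.** *Consider a scalar parameter with prior $\mathcal N(0,\lambda)$, where $\lambda\le c$, and repeated observations with $x=b=1$. Let $\mu_n$ be the posterior mean. There are a constant $R\ge1$ and a number $n\le2/\lambda$ such that*

$$P\big(|\mu_n-m_n|\ge\gamma\sqrt\lambda,\ |m_n|\le R\sqrt\lambda\big)\ge1/5,$$

*where $\gamma=c\sqrt\lambda$ for a regular sampler and $\gamma=c$ for the update (5).*

**Theorem 2.** *Let $\lambda\le c$, $s=1$ and $D_t=0$, and use the click reward. In each case below, there is an environment with at most two candidates per trial in which Algorithm 1 has the stated regret.*

*(a) For a regular sampler and $4d/\lambda\le T\le e^{c\tau}$, $\ \mathrm{Regret}(T)\ge c\sqrt\lambda\,T$.*

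*(b) For the update (5) with any $\alpha\ge0$, and $4d/\lambda\le T\le e^{cd}$, $\ \mathrm{Regret}(T)\ge cT$.*

*(c) For a regular sampler and $T\ge e^{1/\lambda}$, $\ \mathrm{Regret}(T)\ge cT^{\,1-C(\lambda\log T)^{-1/3}}$.*

*Proof.* The *null item* has $x=0$ and $b=0$. Displaying it leaves the Gaussian unchanged.

(a), (b) Take $n$, $\gamma$ and $R$ from Lemma 3. Offer each coordinate vector, with offset $1$, as the only candidate $n$ times. This takes at most $T/2$ trials and runs $d$ independent copies of the scalar experiment. Let $\mu$ and $m$ be the resulting true and approximate means. Put $\zeta_j=\operatorname{sign}(\mu_j-m_j)$ if the event of Lemma 3 holds in coordinate $j$, and $\zeta_j=0$ otherwise.

For small $c$, the range of $T$ is nonempty only if $\gamma^2d$ is large. With probability at least $3/4$, at least $d/10$ of the $\zeta_j$ are nonzero. Also, $\zeta^\top(\theta-\mu)$ has mean zero and variance at most $\lambda d$. By Chebyshev's inequality, with probability at least $1/2$,

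$$\zeta^\top(\theta-m)\ge\gamma\sqrt\lambda\,d/15.\tag{10}$$

From now on, offer the null item together with the item

$$x=\frac{\zeta}{2R\sqrt\lambda\,d},\qquad b=-x^\top m-g,\qquad\text{where } g=\frac{\gamma}{60R}.$$

This item satisfies $\|x\|\le1$ and $|b|\le1$. Under (10), its true logit is at least $g$. Until it is displayed, its sampled logit is Gaussian with mean $-g$ and variance at most $1/(4R^2d)$. It is therefore chosen with probability at most $e^{-\gamma^2d/1800}\le1/(2T)$ per trial. With probability at least $1/4$, (10) holds and the item is never chosen. The regret is thus at least $c\gamma T$.

(c) Let $r=(\lambda\log T)^{1/3}\ge1$ and $n=\lceil12\log(2T)/r^2\rceil\le T/2$. Offer the first coordinate vector $\mathbf e_1$, with offset $0$, as the only candidate $n$ times.

Some click sequence keeps the first coordinate of $m_k$ in $[-2\lambda,2\lambda]$. For a one-pass rule, take a click exactly when that coordinate is nonpositive. For batch Laplace, alternate. On this sequence, $(H_n)_{11}\ge n/6$. The probability that it occurs and that $\theta_1\in[3r,4r]$ is at least

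$$\exp(-5rn-8r^2/\lambda)\ge T^{-C/r}.$$

Now offer the null item and the item $x=\mathbf e_1/(2r)$, $b=-1$. On the event above, the latter has true logit at least $1/2$. Until it is displayed, it is chosen with probability at most $e^{-nr^2/12}\le1/(2T)$ per trial. This proves (c). ∎

Part (a) shows that the exponential dependence on $\tau$ in Theorem 1 is necessary, and that the rate $d\sqrt T$ fails once $\tau\ge C\log d$. Part (c) shows that it also fails once $\log T\ge Cd/\tau$. Part (b) holds already at $\tau=1$. If the sampling covariance is multiplied by $\iota\ge1$, the same proof gives linear regret up to $T=e^{cd/\iota}$. Thus inflation can repair (5) only when $\iota\ge cd/\log T$, whereas a regular update needs none.

## 7 Conclusion

For a normalized prior in high dimension, the standard Gaussian approximations preserve the Bayesian regret rate of exact Thompson sampling over exponentially long horizons. This gives diversified recommendation a one-pass algorithm with the rate sought in [1], provided the Jaakkola–Jordan step is replaced by a regular one. The results assume a correctly specified isotropic prior and a full covariance matrix, and we have not optimized the constants. The candidates in Theorem 2(a) and (b) depend on past clicks. Whether the same failures occur for a fixed catalogue remains open.

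# Appendices

## A Proof of Lemma 1 and Lemma 2

### A.1 Preliminaries

**Strong Log-Concavity** [25]. Let $\rho\propto e^{-V}$ with $\nabla^2V\succeq H/2$. Then $\operatorname{Var}_\rho F\le2\mathbb E_\rho\|\nabla F\|_{H^{-1}}^2$. Every function that is $1$-Lipschitz for $\|\cdot\|_H$ is sub-Gaussian about its mean, with variance proxy $2$. For $\mathcal N(m,H^{-1})$, both constants $2$ become $1$. The variational formula for relative entropy then gives, for any law $q$,

$$(\mathbb E_qx^\top\theta-\mathbb E_\rho x^\top\theta)^2\le4\|x\|^2_{H^{-1}}\mathrm{KL}(q\|\rho).\tag{11}$$

**Maurey–Pisier Inequality** [26]. Under $\mathcal N(m,H^{-1})$, we have $\mathbb Ee^{F-\mathbb EF}\le\mathbb E\exp(\frac{\pi^2}{8}\|\nabla F\|^2_{H^{-1}})$.

**Logistic Derivatives.** For $j=1,2,3$,

$$|\sigma^{(j)}(z+u)|\le\sigma'(z)e^{|u|}.\tag{12}$$

**Regularity of the Standard Rules.** Drop the index $k$. For the online Laplace, variational and moment-matching rules respectively, give $u$ the point mass at the new mode, the new Gaussian law, or the exact one-step posterior law. Write $\bar u=\mathbb Eu$. Stationarity, or integration by parts in the third case, gives

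$$\bar u=v\big(y-\mathbb E\sigma(z+u)\big),\qquad a=y-\mathbb E\sigma(z+u)+h\bar u.$$

In the first two cases, $h=\mathbb E\sigma'(z+u)$. In the third, $h=\phi/(1-v\phi)$ with $\phi=\mathbb E\sigma'(z+u)-\operatorname{Var}\sigma(z+u)$.

In each case $|\bar u|\le v$, and $u-\bar u$ is sub-Gaussian with variance proxy $v$. Taylor's formula and (12) give $\mathbb E\sigma(z+u)=\sigma(z)+O(\nu v)$, $\mathbb E\sigma'(z+u)=\nu+O(\nu v)$ and $\operatorname{Var}\sigma(z+u)=O(\nu v)$. This proves (4).

### A.2 The Reference Law and Three Estimates

Fix a regular one-pass rule. Under $\tilde P$, draw $y_k$ from $\mathrm{Bernoulli}(\sigma(z_k))$. With $\psi(z)=\log(1+e^z)$, put

$$B_k(u)=\psi(z_k+u)-\psi(z_k)-\sigma(z_k)u=\log\tilde{\mathbb E}[e^{\eta_ku}\mid\mathcal F_{k-1}].$$

The true probability of $y_k$, divided by its reference probability, is $\exp(\eta_ku_k-B_k(u_k))$. Moreover, $q_k/q_{k-1}=\exp(a_ku_k-h_ku_k^2/2-N_k)$, where by (4)

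$$N_k=\frac{a_k^2v_k}{2(1+h_kv_k)}-\frac12\log(1+h_kv_k)=\frac12(\eta_k^2-\nu_k)v_k+O(\nu_kv_k^2).\tag{13}$$

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a small absolute constant $\varepsilon\le1/20$, define

$$R_k(u)=\chi(u/\varepsilon)\big(B_k(u)-\nu_ku^2/2\big).$$

By (12), there is an absolute $C_0$, independent of $\varepsilon$, such that

$$|R_k''(u)|\le C_0\nu_k\min(|u|,\varepsilon),\qquad|R_k'''|\le C_0\nu_k,\qquad|R_k''''|\le C_0\nu_k/\varepsilon.\tag{14}$$

Set

$$W_n=\sum_{k\le n}\Big[-R_k(u_k)+(\eta_k-a_k)u_k+\tfrac12(h_k-\nu_k)u_k^2+N_k\Big].$$

Multiplying the one-step ratios shows that

$$dP_n/dQ_n=e^{W_n}\qquad\text{wherever }\max_{k\le n}|u_k(\theta)|\le\varepsilon.\tag{15}$$

For $|p|\le4$, let $Z_n(p)=\mathbb E_{q_n}e^{pW_n}$ and $\rho_n^p=q_ne^{pW_n}/Z_n(p)$. We choose first $\varepsilon$ and then the upper bound on $\lambda$ small enough. By (4) and (14), the potential of $\rho_n^p$ then has Hessian between $H_n/2$ and $2H_n$, for every history. Finally, put $\omega_k=\sqrt\lambda\,v_k^{3/2}$. Since $v_k\le\lambda$, we have $v_k^2\le\omega_k\le v_k$.

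**Lemma 4.** *Every history satisfies $\sum_k\nu_k\omega_k\le C\tau$.*

*Proof.* The map $H\mapsto\operatorname{tr}H^{-1/2}$ is convex. Using this, and then Jensen's inequality with $\|x_k\|\le1$, we get

$$\operatorname{tr}H_{k-1}^{-1/2}-\operatorname{tr}H_k^{-1/2}\ge\tfrac12h_kx_k^\top H_k^{-3/2}x_k\ge\tfrac12h_k\Big(\frac{v_k}{1+h_kv_k}\Big)^{3/2}\ge c\nu_kv_k^{3/2}.$$

The left sides sum to at most $d\sqrt\lambda$. ∎

**Lemma 5.** *Under $\rho_{k-1}^p$, the variable $X=u_k-\mathbb Eu_k$ satisfies $|\mathbb EX^3|\le C\omega_k$.*

*Proof.* Change coordinates so that $H_{k-1}=I$. Then $\|x_j\|^2\le\lambda$, $\sum_{j<k}h_jx_jx_j^\top\preceq I$ and $\|x_k\|^2=v_k$. Let $V$ be the potential. For a vector $\xi$ and a matrix $M$, (14) gives

$$|\langle\nabla^3V[\xi],M\rangle|\le C\sum_{j<k}h_j|x_j^\top\xi|\,|x_j^\top Mx_j|\le C\|\xi\|\Big(\lambda\sum_{j<k}h_j\|Mx_j\|^2\Big)^{1/2}\le C\sqrt\lambda\,\|\xi\|\,\|M\|_F.$$

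Thus $\|\nabla^3V[\xi]\|_F\le C\sqrt\lambda\|\xi\|$, a form of strong self-concordance [27].

Take $\xi=(\mathbb E\nabla^2V)^{-1}x_k$, so that $\|\xi\|^2\le4v_k$, and put $F=X-\xi^\top\nabla V$. Both $F$ and $\nabla F$ have mean zero. Two applications of the Poincaré inequality give

$$\mathbb EF^2\le4\mathbb E\|\nabla^3V[\xi]\|_F^2\le C\lambda v_k.$$

Integration by parts gives $\mathbb E[X^2\xi^\top\nabla V]=2\xi^\top x_k\,\mathbb EX=0$. Hence $|\mathbb EX^3|=|\mathbb EX^2F|\le Cv_k\sqrt{\lambda v_k}$. ∎

Let $\Delta_k^p=\mathbb E_{\rho_{k-1}^p}u_k$. The next lemma is the central estimate. As in Hellinger martingale arguments, taking a square root produces a negative drift. This drift absorbs every error that involves $\Delta_k^p$.

**Lemma 6.** *If $|p|\le4$ and $|\Delta_k^p|\le\varepsilon$, then*

$$\tilde{\mathbb E}\big[(Z_k(p)/Z_{k-1}(p))^{1/2}\mid\mathcal F_{k-1}\big]\le e^{C\nu_k\omega_k}.$$

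*Proof.* Drop the indices, and let $X$ be as in Lemma 5. For either value of $y$,

$$Z_k(p)/Z_{k-1}(p)=e^{(p-1)N}\,\mathbb Ee^{\Gamma(\Delta+X)},$$

where

$$\Gamma(u)=\eta u-\tfrac12\nu u^2-pR(u)+(p-1)\big[(\eta-a)u+\tfrac12(h-\nu)u^2\big].$$

By (4), (12) and (14), the second, third and fourth derivatives of $\Gamma$ are bounded by $C\nu$ everywhere, and

$$\Gamma(\Delta)\le\eta\Delta-(\tfrac12-\varepsilon)\nu\Delta^2+C\nu v|\Delta|,$$

$$\Gamma'(\Delta)=\eta+O(\nu|\Delta|+\nu v),\qquad\Gamma''(\Delta)=-\nu+O(\nu|\Delta|+\nu v).$$

Therefore $\Phi(u)=\exp(\Gamma(\Delta+u)-\Gamma(\Delta))$ satisfies

$$\Phi''(0)=\eta^2-\nu+O(\nu|\Delta|+\nu v),\qquad|\Phi'''(0)|\le C(\eta^2+\nu),\qquad|\Phi''''(u)|\le C(\eta^2+\nu)e^{Cu^2}.$$

The variable $X$ is centered and sub-Gaussian with variance proxy $2v\le2\lambda$, so $\mathbb E[X^4e^{CX^2}]\le Cv^2$. Taylor's formula and Lemma 5 give

$$\log\mathbb E\Phi(X)\le\tfrac12(\eta^2-\nu)\mathbb EX^2+C\nu v|\Delta|+C(\eta^2+\nu)\omega.$$

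Combine this with (13) and with $C\nu v|\Delta|\le\varepsilon\nu\Delta^2+C'\nu v^2$. For some $r=O(v)$ that does not depend on $y$, we obtain

$$\log\frac{Z_k(p)}{Z_{k-1}(p)}\le\eta\Delta+(\eta^2-\nu)r-\tfrac25\nu\Delta^2+C\nu\omega.$$

A Bernoulli variable satisfies $\eta^2-\nu=(1-2\sigma(z))\eta$. The first two terms thus equal $\eta\Delta'$, where $\Delta'=\Delta+O(v)$ does not depend on $y$ and $|\Delta'|\le1/10$. The logarithm of the expectation in the lemma is at most

$$B(\Delta'/2)-\tfrac15\nu\Delta^2+C\nu\omega.$$

By (12), $B(\Delta'/2)\le\frac18e^{1/20}\nu\Delta'^2\le\frac15\nu\Delta^2+C\nu v^2$. ∎

### A.3 Proof of Lemma 1

**Step 1: the second moment for a one-pass rule.** Define

$$A_n=\{|\Delta_k^{4}|,|\Delta_k^{-4}|\le\varepsilon\text{ for all }k\le n\},\qquad G_n=A_n\cap\{|u_k(\theta)|\le\varepsilon/2\text{ for all }k\le n\}.$$

The event $A_n$ is $\mathcal F_{n-1}$-measurable. By Lemma 6, for $p=\pm4$ the process

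$$1_{A_n}Z_n(p)^{1/2}\exp\Big(-C\sum_{k\le n}\nu_k\omega_k\Big)$$

is a $\tilde P$-supermartingale starting at $1$. Lemma 4 yields

$$\tilde{\mathbb E}\big[1_{A_n}Z_n(\pm4)^{1/2}\big]\le e^{C\tau}.\tag{16}$$

Since $Z_n(2)\le Z_n(4)^{1/2}$, equation (15) gives

$$\int_{G_n}(dP_n/dQ_n)^2dQ_n\le\tilde{\mathbb E}[1_{A_n}Z_n(2)]\le e^{C\tau}.$$

In particular, (6) holds. On $G_n$, (4) and (12) give $h_k\ge\frac12\sigma'(\ell_k(\theta))$, so $H_n\succeq\frac12H_n(\theta)$.

**Step 2: the probability of $G_n$.** The event $G_{n+1}$ is determined by $\theta$ and $\mathcal F_n$. First,

$$Q_n(|u_{n+1}|>\varepsilon/2)\le2e^{-\varepsilon^2/(8\lambda)}.$$

Next, Jensen's inequality gives

$$\mathrm{KL}(q_n\|\rho_n^p)=\log Z_n(p)-p\,\mathbb E_{q_n}W_n\le\log\big(Z_n(p)Z_n(-p)\big).$$

By (11), the event $A_n\setminus A_{n+1}$ therefore forces $Z_n(4)Z_n(-4)\ge e^{\varepsilon^2/(4\lambda)}$. By (16) and Cauchy–Schwarz, $\tilde{\mathbb E}[1_{A_n}(Z_n(4)Z_n(-4))^{1/4}]\le e^{C\tau}$. Markov's inequality gives

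$$\tilde P(A_n\setminus A_{n+1})\le e^{C\tau-\varepsilon^2/(16\lambda)}.$$

Now (6) yields $P(G_n\setminus G_{n+1})\le e^{C\tau-c/\lambda}$. Since $G_0$ is the whole space, summing proves the lemma for one-pass rules.

**Step 3: the batch Laplace approximation.** Run the EKF on the same data, and use the preceding notation for it. Let $\rho=\rho_n^1$. Let $\hat\theta$ be its mode, and let $\hat q=\mathcal N(\hat\theta,\hat H^{-1})$ be its Laplace approximation. Then $\hat H\succeq H_n/2$. Put

$$U=\log(\rho/\hat q),\qquad\delta_k=x_k^\top(\theta-\hat\theta),\qquad\Psi^2=\sum_{k\le n}\nu_k\min(\delta_k^2,\varepsilon|\delta_k|)^2.$$

By (14), $\nabla U=\sum_kr_kx_k$ with $|r_k|\le2C_0\nu_k\min(\delta_k^2,\varepsilon|\delta_k|)$. Hence

$$\|\nabla U\|^2_{\hat H^{-1}}\le2\sum_kr_k^2/\nu_k\le8C_0^2\Psi^2.$$

The function $\Psi$ is $3\varepsilon$-Lipschitz for $\|\cdot\|_{\hat H}$, and

$$\mathbb E_{\hat q}\Psi^2\le3\sum_k\nu_k\|x_k\|^4_{\hat H^{-1}}\le12\tau.$$

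Also $\mathbb E_{\hat q}U\le0$. For $\varepsilon$ small in terms of $C_0$, the Maurey–Pisier inequality and Gaussian concentration give

$$\int\rho^2/\hat q=\mathbb E_{\hat q}e^{2U}\le\mathbb E_{\hat q}e^{4\pi^2C_0^2\Psi^2}\le e^{C\tau}$$

for every history.

Let $\hat Q_n$ draw the history from $\tilde P$ and $\theta$ from $\hat q$. On $G_n$ we have $dP_n/d\hat Q_n=Z_n(1)\rho/\hat q$. Since $Z_n(1)^2\le Z_n(2)$, Step 1 gives $\int_{G_n}(dP_n/d\hat Q_n)^2d\hat Q_n\le e^{C\tau}$.

Define $G_n'=G_n\cap\{\max_{k\le n}|\delta_k|<\varepsilon/2\}$. Under $\hat q$, each $\delta_k$ is a centered Gaussian with variance at most $2\lambda$. Cauchy–Schwarz then gives $P_n(G_n\setminus G_n')\le ne^{C\tau-c/\lambda}$.

On $G_n'$, we have $|u_k(\hat\theta)|<\varepsilon$ for all $k\le n$. By (15), $\rho$ is proportional to the true posterior near $\hat\theta$. The true posterior is strictly log-concave, so $\hat q$ is exactly its Laplace approximation. Finally, (12) gives $\hat H\succeq\frac12H_n(\theta)$ on $G_n'$. Thus $G_n'$ has all the required properties. ∎

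### A.4 Proof of Lemma 2

(a) The function $J$ is Lipschitz. For every vector $\xi$,

$$J(\theta)-J(\theta-\xi)\le f_\theta(S(\theta))-f_{\theta-\xi}(S(\theta))\le\|\xi\|_H\sum_{i\in S(\theta)}\|x_i\|_{H^{-1}}.$$

Hence $\|\nabla J(\theta)\|_{H^{-1}}\le\sum_{i\in S(\theta)}\|x_i\|_{H^{-1}}$ almost everywhere, and the Gaussian Poincaré inequality applies.

(b) This is the usual elliptical potential argument. The inner sum $g_t$ is at most $s\lambda\le1$. Thus $g_t\le2\log(1+g_t)\le2\log(\det M_{t+1}/\det M_t)$. Summing gives at most $2d\log(1+\lambda sT/d)\le2dL$. ∎

## B Proof of Lemma 3 and Proposition 1

### B.1 Proof of Lemma 3

We let $\lambda\to0$. Put $\nu=\sigma'(1)$, $\beta=\sigma''(1)\ne0$ and $\Theta=\theta/\sqrt\lambda$.

**Step 1: the posterior.** By the functional central limit theorem, applied conditionally on $\Theta$,

$$Y^\lambda(t)=\sqrt\lambda\sum_{k\le t/\lambda}(y_k-\sigma(1))\ \Longrightarrow\ Y(t)=\nu\Theta t+\sqrt\nu\,\mathsf B(t)\qquad\text{on }[0,2],$$

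where $\mathsf B$ is a Brownian motion independent of $\Theta$. By Skorokhod's representation, we may assume uniform almost sure convergence.

After $n=\lfloor t/\lambda\rfloor$ clicks, the posterior density of $\Theta$ is proportional to

$$\exp\big(-\Theta^2/2+Y^\lambda(t)\Theta-nB(\sqrt\lambda\,\Theta)\big),$$

where $B\ge0$ is the function of Appendix A.2 at $z=1$. By dominated convergence, all its moments converge to those of $\mathcal N(M(t),(1+\nu t)^{-1})$, where $M(t)=Y(t)/(1+\nu t)$.

**Step 2: the filter.** Equation (3) gives $H_nm_n=\sum_{k\le n}(a_k+h_km_{k-1})$. While $|m_{k-1}|\le1$, both a regular rule and (5) with $\alpha=0$ satisfy

$$a_k=\eta_k+O(\lambda),\qquad h_k=\bar h+O(|m_{k-1}|+\lambda).$$

For a regular rule, $\bar h=\nu$. For (5), $\bar h=\sigma(1)-1/2>\nu$; here we use that $\xi^2=z_k^2+O(\lambda)$ and that $h_k$ is Lipschitz in $\xi^2$.

Grönwall's inequality shows first that $m_{\lfloor t/\lambda\rfloor}/\sqrt\lambda$ stays bounded. It then shows uniform convergence to the solution of

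$$(1+\bar ht)\bar M(t)=Y(t)+(\bar h-\nu)\int_0^t\bar M(r)\,dr.$$

In particular, the condition $|m_n|\le R\sqrt\lambda$ fails with arbitrarily small probability when $R$ is large.

**Step 3: the update (5).** For $\alpha=0$, solving the equation gives

$$\bar M(1)=(1+\bar h)^{-\nu/\bar h}\int_0^1(1+\bar ht)^{\nu/\bar h-1}\,dY(t).$$

The integrand is not constant, so $\bar M(1)-M(1)$ is a nondegenerate Gaussian variable. This proves the claim with $n=\lfloor1/\lambda\rfloor$.

For $\alpha>0$, take $n=\lceil\lambda^{-1/2}\rceil$. Now $a_k=\eta_k+2\alpha+O(\lambda)$, $m_k=O(\sqrt\lambda)$ and $\lambda H_n\to1$. Thus $m_n/\sqrt\lambda\to2\alpha$, while $\mu_n/\sqrt\lambda\to0$.

**Step 4: regular one-pass rules.** Here $\bar M=M$. The derivative of the log-posterior has posterior mean zero. Together with (3), this gives

$$H_n(\mu_n-m_n)=\sum_{k\le n}\mathbb E\big[y_k-\sigma(1+\theta)-a_k+h_k(\theta-m_{k-1})\mid\mathcal F_n\big].$$

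Expand $\sigma$ at $z_k$ and use Steps 1 and 2. For $n=\lfloor t/\lambda\rfloor$,

$$H_n(\mu_n-m_n)=\sum_{k\le n}(\eta_k-a_k)-\frac\beta2\Big[I(t)+\frac t{1+\nu t}\Big]+o(1),\tag{17}$$

where $I(t)=\int_0^t(M(t)-M(r))^2dr$.

Between $t=1$ and $t=1+\delta$, the sum in (17) changes by at most $K\delta+o(1)$, and $t/(1+\nu t)$ changes by at most $\delta$. On the other hand,

$$I(1+\delta)-I(1)=2\big(M(1+\delta)-M(1)\big)\int_0^1(M(1)-M(r))\,dr+O_P(\delta).$$

After division by $\sqrt\delta$, this converges in law, as $\delta\to0$, to a product of two independent nondegenerate Gaussian variables.

We can therefore fix $\delta\in(0,1)$ so that, for all small $\lambda$, the values of (17) at the two times differ by at least $2\delta$ with probability at least $1/2$. At one of these times, $|H_n(\mu_n-m_n)|\ge\delta$ with probability at least $1/4$. Since $H_n\le2/\lambda$, the claim follows with $\gamma=\delta\sqrt\lambda/2$.

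**Step 5: batch Laplace.** Take $n=\lfloor1/\lambda\rfloor$. The equation for the mode gives $m_n/\sqrt\lambda\to M(1)$. The same mean-zero identity yields

$$H_n(\mu_n-m_n)=-n\,\mathbb E\big[\sigma(1+\theta)-\sigma(1+m_n)-\sigma'(1+m_n)(\theta-m_n)\mid\mathcal F_n\big]\to-\frac{\beta}{2(1+\nu)}.$$

The limit is nonzero, which proves the claim. ∎

### B.2 Proof of Proposition 1

All offsets are zero. Offer each coordinate vector as the only candidate $n=\lfloor T/(2d)\rfloor\ge d$ times, and let $\mu$ be the resulting posterior mean. For the next $\lfloor\delta T\rfloor$ trials, offer all $x\in\{\pm d^{-1/2}\}^d$ with reward $x^\top(\theta-\mu)$. Afterwards, offer only the null item.

After the first phase, each coordinate has a log-concave posterior whose potential has second derivative at most $2n$. Its variance is at least $1/(2n)$ by the Cramér–Rao inequality. Log-concavity then gives $\mathbb E|\theta_j-\mu_j|\ge c/\sqrt n$. The expected optimal reward in each trial of the second phase is thus at least $c\sqrt{d/n}$.

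A policy earns at most $\mathbb E\|\mu'-\mu\|$ in such a trial, where $\mu'$ is the current posterior mean. Let $\Lambda$ be the current posterior expectation of $e^{\|\theta\|}$. The Brascamp–Lieb inequality, $\operatorname{Cov}\theta\preceq\mathbb E(\nabla^2V)^{-1}$ for a density proportional to $e^{-V}$ with $\nabla^2V\succ0$ [25], bounds the posterior covariance by $(4\Lambda/n)I$. The next click has conditional variance at least $1/(4\Lambda)$. The expected squared change of the posterior mean at this click is therefore

$$\mathbb E\frac{\|\operatorname{Cov}(\theta,y)\|^2}{\operatorname{Var}y}\le\frac{64\,\mathbb E\Lambda^3}{n^2}\le\frac C{n^2}.$$

These martingale increments are orthogonal, so $\mathbb E\|\mu'-\mu\|\le C\sqrt{\delta T}/n\le C\sqrt{\delta d/n}$. For a small constant $\delta$, each trial of the second phase has expected regret at least $c\sqrt{d/n}$. The total is at least $cd\sqrt T$. ∎
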